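\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathrm{A}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}

\title{The Vector Costa EPI for R\'enyi Entropies\\ of Orders Between One and Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vector form of Costa's entropy power inequality (EPI) is valid when its matrix parameter commutes with the noise covariance. We extend it to R\'enyi entropies of orders between one and two. At a single order $1\le p<2$ it holds with the entropy powers raised to the exponent $2-p$, and no larger exponent works in all dimensions. This follows from an inequality in which the order changes with the amount of noise. When the parameter is scalar and the orders increase in a matching way, that inequality is sharp and only Gaussians attain it. It is related to Costa's EPI as the sharp Young inequality is to Shannon's. For matrix parameters in an explicit range, we also prove a sharp version for conditional R\'enyi entropies.
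\end{abstract}

\vspace{-3ex}

\begin{center}
\rule{0.5\textwidth}{.4pt}
\end{center}

Let $X$ have density $f$ on $\mathbb{R}^n$. For $s>1$ put $s'=s/(s-1)$, and define the R\'enyi entropy and entropy power by\footnote{Logarithms are natural and $0\cdot\infty=0$. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_s$ for the $L^s$ norm, and $\gamma_S$ for the density of $\mathcal N(0,S)$. Statements at order one assume that $h(X)$ exists in $[-\infty,\infty]$, and $1/s'=0$ when $s=1$.}
\[
h_s(X)=-s'\log\|f\|_s,\qquad N_s(X)=\frac{s^{-1/(s-1)}}{2\pi}\,e^{\frac2n h_s(X)}.
\]
At $s=1$ we use the differential entropy and set $N_1(X)=\frac1{2\pi e}e^{\frac2nh(X)}$. With this normalization, a Gaussian vector of covariance $K$ has $N_s=|K|^{1/n}$ for every $s$. Fix $\Sigma\succ0$. For $\A\succeq0$, let $Z_\A\sim\mathcal N(0,\Sigma^{1/2}\A\Sigma^{1/2})$ be independent of $X$, and write $Z=Z_\I$. If $\A$ commutes with $\Sigma$, then $Z_\A$ has the law of $\A^{1/2}Z$.

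Liu, Liu, Poor and Shamai \cite{LLPS} proposed the following matrix form of Costa's EPI \cite{Costa}, for $0\preceq\A\preceq\I$:
\begin{align}
N_1(X+\A^{1/2}Z)\ge|\I-\A|^{1/n}N_1(X)+|\A|^{1/n}N_1(X+Z).\label{eq:CHW}
\end{align}
Courtade, Han and Wu \cite{CHW} showed that \eqref{eq:CHW} is false in general, and deduced it from the strengthened EPI of \cite{Courtade} when $\A$ and $\Sigma$ commute. For R\'enyi entropies, the results we know of concern a scalar parameter and a fixed order. Savar\'e and Toscani \cite{ST} replace Gaussian noise by a nonlinear diffusion. For Gaussian noise, Wu, Yu and Guo \cite{WYG} treat dimension one. The closest result is due to Wu and Yu \cite[Theorem 8]{WY}, who build on work of Sun \cite{Sun}: in every dimension, $N_p(X+\sqrt tZ)^{2-p}$ is concave in $t$ for $1\le p<2$. When $p>1$, this concavity is strict even for Gaussian $X$.

This note has two aims. One is a common extension of the theorems of \cite{CHW} and \cite{WY} just quoted. The other is a R\'enyi form of Costa's EPI that Gaussians do attain. The obvious candidate, \eqref{eq:CHW} with $N_p$ in place of $N_1$, is false. Indeed, take $n=1$ and $p=2$, and consider the equal mixture of $\mathcal N(1,T)$ and $\mathcal N(-1,T)$, a test case also used in \cite{WYG}. Its entropy power is $N_2=4T/(1+e^{-1/T})^2$. If $X$ is this mixture with $T=1$, and $\Sigma=8$, $\A=\frac12$, then
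\[
N_2(X+\A^{1/2}Z)\approx6.046,\qquad \tfrac12N_2(X)+\tfrac12N_2(X+Z)\approx6.082 .
\]

Shannon's EPI suggests a remedy. Its sharp R\'enyi form is Young's inequality \cite{Beckner,BL}, which assigns a different order to each of the three vectors and yields the EPI as the orders tend to one \cite{Lieb,DCT}. We therefore consider $p,q,r\in[1,2]$ and $\lambda,\mu\in(0,1)$ satisfying
\begin{align}
\frac{1-\lambda}{p'}=\frac{1-\mu}{q'},\qquad \frac{\lambda}{r'}=\frac{\mu}{q'}.\label{eq:orders}
\end{align}
There are two cases. Either $p=q=r=1$ and $\lambda,\mu$ are arbitrary, or $p,r\in(1,2]$ and $\lambda$ are arbitrary, with $\frac1q=\frac{1-\lambda}p+\frac\lambda r$ and $\mu=\lambda q'/r'$. In the second case, $p<r$ is equivalent to $\lambda<\mu$. For $0\prec\A\prec\I$, set
\[
D_\lambda(\A)=(1-\lambda)\log\frac{1-\lambda}{|\I-\A|^{1/n}}+\lambda\log\frac{\lambda}{|\A|^{1/n}} .
\]
This is the average binary divergence between $\lambda$ and the eigenvalues of $\A$, so it is nonnegative and vanishes only at $\A=\lambda\I$.

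\begin{theorem}\label{thm:main}
Let $X$ have a density on $\mathbb R^n$, let $0\prec\A\prec\I$, and let $p,q,r\in[1,2]$ and $\lambda,\mu\in(0,1)$ satisfy \eqref{eq:orders}. Put $m=\max\{p,r\}$, and suppose that $m<2$ or $\A=\lambda\I$. Then
\begin{align}
N_q(X+Z_\A)\ge e^{-\delta}\left(\frac{|\I-\A|^{1/n}N_p(X)}{1-\mu}\right)^{1-\mu}\left(\frac{|\A|^{1/n}N_r(X+Z)}{\mu}\right)^{\mu},\label{eq:main}
\end{align}
where $\delta=0$ if $q=1$ or $\A=\lambda\I$, and $\delta=\frac{q'(m-1)^2}{m(2-m)}D_\lambda(\A)$ otherwise. If $\A=\lambda\I$ and $1<p<r\le2$, equality holds if and only if $X$ is Gaussian with covariance $\frac{\lambda(1-\mu)}{\mu-\lambda}\Sigma$.
\end{theorem}

It is convenient to pass to norms. Let $C_s=(s^{1/s}/s'^{\,1/s'})^{n/2}$ be the Babenko--Beckner constant. The definitions give
\begin{align}
\log\big(C_s\|f\|_s\big)=-\frac{n}{2s'}\log\big(2\pi s'N_s(X)\big).\label{eq:dictionary}
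\end{align}
For $\A=\lambda\I$ and $q>1$, inequality \eqref{eq:main} is thus equivalent to the interpolation inequality
\begin{align}
C_q\|f*\gamma_{\lambda\Sigma}\|_q\le\big(C_p\|f\|_p\big)^{1-\lambda}\big(C_r\|f*\gamma_{\Sigma}\|_r\big)^{\lambda}\label{eq:norm}
\end{align}
for integrable $f\ge0$. We prove the theorem by differentiating a norm twice while both the covariance and the exponent move. Moving the exponent along a semigroup is an idea of Gross \cite{Gross}. Bochner's formula enters as in Villani's proof of Costa's EPI \cite{Villani}, and computations at a fixed exponent appear in \cite{WYG,Sun,WY}. The additional fact we need is that $C_s$ supplies exactly the term that completes a square.

\begin{lemma}\label{lem:identity}
Let $f\ge0$ be integrable, nonzero and compactly supported. Let $S(t)\succ0$ be a smooth path of matrices with $\dot S\succ0$, and let $s(t)\in(1,\infty)$ be such that $\sigma=1/s'$ is affine in $t$, with slope $b$. Put $u=f*\gamma_S$ and $v=\log u$. At each $t$, write $\nabla=\dot S^{1/2}\partial_x$ and $\Delta=\nabla\cdot\nabla$, and set
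\[
H=\nabla^2v,\qquad R=\dot S^{-1/2}\ddot S\dot S^{-1/2},\qquad F=\sigma\big(2\Delta v+s\|\nabla v\|^2\big)+2bsv .
\]
If $\E$ and $\Var$ refer to the probability density proportional to $u^s$, then
\begin{align}
\frac{d^2}{dt^2}\log\big(C_s\|u\|_s\big)=\frac{2-s}{2\sigma}\,\E\|\sigma H+b\I\|^2+\frac\sigma2\,\E\,\Tr(RH)+\frac s4\Var(F).\label{eq:identity}
\end{align}
\end{lemma}

\begin{proof}
Because $f$ has compact support, $u$ has Gaussian decay, and $v$ and all its derivatives in $(t,x)$ grow at most polynomially in $x$, locally uniformly in $t$. This justifies the differentiations and integrations by parts below.

Let $\Phi=\log\|u\|_s=(1-\sigma)\log\int e^{sv}$ and $\xi=2\dot v+2bsv$. Since $\dot s=bs^2$, we have $\frac{d}{dt}(sv)=\frac s2\xi$ and $\dot\xi=2\ddot v+bs\xi$. Hence
\begin{align}
\dot\Phi=-b\log\int e^{sv}+\frac12\E\xi,\qquad \ddot\Phi=\E\ddot v+\frac s4\Var(\xi).\label{eq:start}
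\end{align}
Put $G=\|\nabla v\|^2$, $w=\Delta v+G$ and $\ell=\Delta v+sG$. The heat equation reads $\dot v=\frac12\Tr\big(\dot S(\partial_x^2v+\partial_xv\,\partial_xv^T)\big)$, so that
\[
\dot v=\tfrac12w,\qquad \ddot v=\tfrac14(\Delta w+2\nabla v\cdot\nabla w)+\tfrac12\Tr\big(R(H+\nabla v\nabla v^T)\big).
\]
For smooth $\phi$ which, with its derivatives, has polynomial growth, integration by parts gives
\begin{align}
\E[\ell\phi]=-\E[\nabla v\cdot\nabla\phi],\qquad \E\Delta\phi=-s\,\E[\nabla v\cdot\nabla\phi],\qquad \E H=-s\,\E[\nabla v\nabla v^T].\label{eq:parts}
\end{align}
In particular $\E\ell=0$, and
\begin{align}
4\,\E\ddot v=-(2-s)\E[\ell w]+2\sigma\,\E\,\Tr(RH).\label{eq:first}
\end{align}
Next, $w-\frac{2-s}s\ell=\sigma(2\Delta v+sG)$, so $F=\xi-\frac{2-s}s\ell$. Also $\E[\ell\xi]=\E[\ell w]+2b\,\E\,\Tr H$ by \eqref{eq:parts}. Expanding $\Var(F)$, we obtain
\begin{align}
s\Var(\xi)=s\Var(F)+2(2-s)\big(\E[\ell w]+2b\,\E\,\Tr H\big)-\frac{(2-s)^2}{s}\E\ell^2.\label{eq:second}
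\end{align}
In the sum of \eqref{eq:first} and \eqref{eq:second}, the terms containing $\ell$ combine to $(2-s)\sigma\,\E[\ell(2\Delta v+sG)]$. Bochner's formula $2\nabla v\cdot\nabla\Delta v=\Delta G-2\|H\|^2$ and \eqref{eq:parts} show that
\[
\E[\ell(2\Delta v+sG)]=-\E\big[\Delta G-2\|H\|^2+s\nabla v\cdot\nabla G\big]=2\,\E\|H\|^2 .
\]
Therefore
\begin{align}
\ddot\Phi=\frac{2-s}{2}\,\E\big[\sigma\|H\|^2+2b\,\Tr H\big]+\frac\sigma2\,\E\,\Tr(RH)+\frac s4\Var(F).\label{eq:Phi}
\end{align}
Finally, $\log C_s=\frac n2\big(\sigma\log\sigma-(1-\sigma)\log(1-\sigma)\big)$ has second derivative $\frac{2-s}{2\sigma}nb^2$ in $t$. Adding this to \eqref{eq:Phi} gives \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
An invertible linear map multiplies all entropy powers by the same factor, so we may take $\Sigma=\I$ and $\A=\mathrm{diag}(a_1,\dots,a_n)$.

Suppose first that $q>1$. We may assume $f\in L^p$, since otherwise the right side of \eqref{eq:main} is zero and the left side is positive. For $t\in[0,1]$ define
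\[
\sigma(t)=\frac{1-t}{p'}+\frac t{r'},\qquad S(t)=\mathrm{diag}\Big(\frac{\rho_it}{1-t+\rho_it}\Big),\qquad \rho_i=\frac{a_i(1-\lambda)}{(1-a_i)\lambda}.
\]
At $t=0,\lambda,1$ the pair $(s,S)$ equals $(p,0)$, $(q,\A)$, $(r,\I)$. The diagonal entries of $\dot S$ are $\rho_i/(1-t+\rho_it)^2$, and those of $R$ are $-2(\rho_i-1)/(1-t+\rho_it)$. It follows that $y=\log|\dot S|$ satisfies
\begin{align}
\dot y=\Tr R,\quad \ddot y=\tfrac12\|R\|^2,\quad y(0)-y(\lambda)=2\log\frac{(1-\lambda)^n}{|\I-\A|},\quad y(1)-y(\lambda)=2\log\frac{\lambda^n}{|\A|}.\label{eq:y}
\end{align}
Let $f_k=(f\mathbf 1_{\{\|x\|\le k\}})*\gamma_{\I/k}$, which tends to $f$ in $L^1$ and in $L^p$. For large $k$, Lemma \ref{lem:identity} applies along the path $S+\I/k$ to
\[
\Psi_k(t)=\log\big(C_s\|f_k*\gamma_S\|_s\big),
\]
where convolution with $\gamma_0$ is the identity.

If $\A=\lambda\I$, then $R=0$ and $y=0$, and $\Psi_k$ is convex by \eqref{eq:identity}. In this case put $\eta=0$. Otherwise $s\le m<2$, and we put $\eta=\frac{(m-1)^2}{m(2-m)}$, so that
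\[
\frac{\sigma}{2-s}=\sigma+\frac{(s-1)^2}{s(2-s)}\le\sigma+\eta .
\]
Write $M=\sigma H+b\I$ and drop the variance in \eqref{eq:identity}. Minimizing pointwise over $M$ yields
\[
\ddot\Psi_k\ge\E\Big[\frac{2-s}{2\sigma}\|M\|^2+\frac12\Tr(RM)\Big]-\frac b2\Tr R
\ge-\frac{\sigma+\eta}{8}\|R\|^2-\frac b2\Tr R=-\frac{d^2}{dt^2}\Big(\frac{\sigma+\eta}4\,y\Big).
\]
In both cases, then, $\Psi_k+\frac14(\sigma+\eta)y$ is convex on $[0,1]$. Compare its values at $0,\lambda,1$, using \eqref{eq:y} and the fact that $\sigma$ is affine, and let $k\to\infty$. The norms converge because Gaussian convolution maps $L^1$ continuously into every $L^s$. We find
\begin{align}
\log\big(C_q\|f*\gamma_\A\|_q\big)\le{}&(1-\lambda)\Big[\log\big(C_p\|f\|_p\big)+\frac n2\Big(\frac1{p'}+\eta\Big)\log\frac{1-\lambda}{|\I-\A|^{1/n}}\Big]\notag\\
&+\lambda\Big[\log\big(C_r\|f*\gamma_\I\|_r\big)+\frac n2\Big(\frac1{r'}+\eta\Big)\log\frac{\lambda}{|\A|^{1/n}}\Big].\label{eq:matrixnorm}
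\end{align}
Multiplying by $2q'/n$ and using \eqref{eq:dictionary} and \eqref{eq:orders} gives \eqref{eq:main} with $\delta=q'\eta D_\lambda(\A)$.

Now let $q=1$, in which case \eqref{eq:main} does not involve $\lambda$. For small $\varepsilon>0$ and an independent copy $Z'$ of $Z$, make the substitution
\begin{align}
(X,\,Z,\,\A)\ \longmapsto\ \Big(X+\sqrt\varepsilon Z',\ \sqrt{1-\varepsilon}\,Z,\ \frac{\A-\varepsilon\I}{1-\varepsilon}\Big).\label{eq:smooth}
\end{align}
It preserves the laws of $X+Z_\A$ and $X+Z$, and does not decrease any entropy power of $X$. As $\varepsilon$ may then be sent to zero, we can assume that $X$ has a bounded density. For bounded densities, $h_s\to h\in(-\infty,\infty]$ as $s\downarrow1$, by monotone convergence. Apply the case already proved with $\lambda=\mu$ and all three orders equal to $s$. Since $\delta=\frac{s-1}{2-s}D_\mu(\A)\to0$, the claim follows.

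It remains to discuss equality when $\A=\lambda\I$ and $1<p<r\le2$. The stated Gaussian gives equality by direct substitution. For the converse, note that
\[
(1-\lambda)\Psi_k(0)+\lambda\Psi_k(1)-\Psi_k(\lambda)=\int_0^1\min\{(1-\lambda)t,\lambda(1-t)\}\,\ddot\Psi_k(t)\,dt .
\]
If $f$ gives equality, the left side tends to zero. For each $t\in(0,1)$ we have $s<2$, and $f_k*\gamma_{t\I}$ converges to the positive function $f*\gamma_{t\I}$ in $L^s$ and, together with its derivatives, pointwise. By \eqref{eq:identity} and Fatou's lemma, the Hessian of $\log(f*\gamma_{t\I})$ is identically $-(b/\sigma)\I$ for almost every $t$. For such $t$, the vector $X+\sqrt tZ$ is Gaussian with covariance $(t+\frac1{bp'})\I$. Dividing characteristic functions shows that $X$ is Gaussian with covariance $\frac1{bp'}\I=\frac{\lambda(1-\mu)}{\mu-\lambda}\I$.
\end{proof}

\begin{remark}
If $1<r\le p\le2$ and $\A=\lambda\I$, then $b\le0$ and $\E\,\Tr H\le0$, so \eqref{eq:Phi} is already nonnegative and \eqref{eq:norm} holds with $C_p,C_q,C_r$ deleted. Indicators of large balls show that the resulting constant $1$ is optimal, since for them $\|f*\gamma_S\|_s/\|f\|_s\to1$. The best constant in \eqref{eq:norm} is therefore determined for all $p,r\in(1,2]$. The same indicators violate \eqref{eq:norm} when $2\le p<r<\infty$, because $\log C_s$ is strictly concave in $1/s$ for $s\ge2$. Thus the upper limit $2$ in Theorem \ref{thm:main} cannot be raised.
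\end{remark}

When the three orders coincide, the weight $\lambda$ can be optimized away. The result is the theorem of \cite{CHW} when $p=1$, and is the Euclidean theorem of \cite{WY} when $\A$ is a multiple of $\I$.

\begin{corollary}\label{cor:additive}
If $X$ has a density on $\mathbb R^n$, $0\preceq\A\preceq\I$ and $1\le p<2$, then
\begin{align}
N_p(X+Z_\A)^{2-p}\ge|\I-\A|^{1/n}N_p(X)^{2-p}+|\A|^{1/n}N_p(X+Z)^{2-p}.\label{eq:additive}
\end{align}
For each such $p$, no exponent larger than $2-p$ makes \eqref{eq:additive} valid in all dimensions, even for scalar $\A$.
\end{corollary}

\begin{proof}
Adding independent noise does not decrease $N_p$. This settles the case of singular $\A$, and reduces the remaining cases to $0\prec\A\prec\I$ on replacing $\A$ by $(1-\varepsilon)\A$. By \eqref{eq:smooth} we may also assume $N_p(X)>0$. Take $p=q=r$ and $\mu=\lambda$ in Theorem \ref{thm:main}, so that $\delta=\frac{p-1}{2-p}D_\lambda(\A)$. Raised to the power $2-p$, inequality \eqref{eq:main} becomes
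\[
N_p(X+Z_\A)^{2-p}\ge e^{-D_\lambda(\A)}\big(N_p(X)^{1-\lambda}N_p(X+Z)^{\lambda}\big)^{2-p}=\Big(\frac{x_0}{1-\lambda}\Big)^{1-\lambda}\Big(\frac{x_1}{\lambda}\Big)^{\lambda},
\]
where $x_0,x_1$ are the two summands in \eqref{eq:additive}. The supremum over $\lambda\in(0,1)$ is $x_0+x_1$.

Suppose now that an exponent $\beta>0$ works for scalar $\A$ in all dimensions. Then $t\mapsto N_p(X+\sqrt tZ)^\beta$ is always concave. Gaussian $X$ forces $\beta\le1$, which settles $p=1$. For $p>1$, take $\Sigma=\I$ and $f\propto\exp(-n\|x\|^k/(pk))$, with $k\ge2$ a fixed even integer. Put $u=f*\gamma_{t\I}$ and $\Phi=\log\|u\|_p$.

We first check that \eqref{eq:start} and \eqref{eq:Phi} hold at $t=0$, with $b=0$ and $R=0$. The functions $u,\dot u,\ddot u$ decay rapidly, uniformly in $t\in[0,1]$. So does $u^{p-2}\dot u^2$, because $Q=\Delta f/f$ is a polynomial and H\"older's inequality gives $4u^{p-2}\dot u^2\le\big((|Q|^{2/p}f)*\gamma_{t\I}\big)^p$. Hence $\int u^p$ may be differentiated twice under the integral up to $t=0$. At $t=0$ the function $v$ is a polynomial, so \eqref{eq:parts} is valid as well.

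Under the density proportional to $f^p$, the variable $T=\|x\|^k$ has a Gamma law with mean $1$ and variance $k/n$. With $\sigma=1/p'$,
\[
H=-\frac np\,T^{1-2/k}\Big(\I+(k-2)\frac{xx^T}{\|x\|^2}\Big),\qquad
F=\frac{\sigma n^2}{p}\Big(T^{2-2/k}-2\,\frac{n+k-2}{n}\,T^{1-2/k}\Big).
\]
As $n\to\infty$, the derivative of the last bracket at $T=1$ tends to $2/k$. Consequently
\[
\E\,\Tr H\sim-\frac{n^2}p,\qquad \E\|H\|^2\sim\frac{n^3}{p^2},\qquad \Var(F)\sim\frac{4\sigma^2n^3}{p^2k}.
\]
Since $N_p^\beta$ is a constant multiple of $e^{-2\beta\Phi/(n\sigma)}$, its concavity requires $\ddot\Phi\ge\frac{2\beta}{n\sigma}\dot\Phi^2$. Here $\dot\Phi=\frac\sigma2\E\,\Tr H$, and $\ddot\Phi$ is given by \eqref{eq:Phi}. In the limit we obtain $\beta\le2-p+2(p-1)/k$, and $k$ is arbitrarily large.
\end{proof}

We return to Gaussian extremizers, now for a matrix parameter. If $0\prec\A\prec\mu\I$, the matrix $K=(1-\mu)\A(\mu\I-\A)^{-1}$ satisfies
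\begin{align}
K+\A=\frac{(\I-\A)K}{1-\mu}=\frac{\A(K+\I)}{\mu}.\label{eq:K}
\end{align}
So $X\sim\mathcal N(0,\Sigma^{1/2}K\Sigma^{1/2})$ would give equality in \eqref{eq:main} if $\delta$ were zero. Nevertheless, for such $\A$ the factor $e^{-\delta}$ cannot be removed when $q>1$ and $\A\ne\lambda\I$. If it could, $f=\gamma_K$ would be an extremizer of the homogeneous inequality \eqref{eq:matrixnorm} with $\eta=0$. The first variation would then express $\gamma_\A*\gamma_{K+\A}^{q-1}$ as a positive combination of $\gamma_K^{p-1}$ and $\gamma_\I*\gamma_{K+\I}^{r-1}$. These are multiples of centered Gaussian densities with covariances $q'(K+\A)-K$, $p'K-K$ and $r'(K+\I)-K$. Distinct Gaussian densities are linearly independent, so $q'(K+\A)=p'K$. By \eqref{eq:K} and \eqref{eq:orders}, this means $\A=\lambda\I$.

We do not determine the least admissible $\delta$ in this situation. The loss does disappear, however, after conditioning on a suitably noisier observation. Suppose $\lambda\I\prec\A\prec\I$ and put $T_2=\lambda(\I-\A)(\A-\lambda\I)^{-1}$. With independent noises, define
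\[
Y_0=X,\qquad Y_1=Y_0+Z_\A,\qquad Y_2=Y_1+Z_{\I-\A},\qquad V=Y_2+Z_{T_2}.
\]
Let $N_s(Y|V)$ be the entropy power formed from Arimoto's conditional entropy \cite{Arimoto}, $h_s(Y|V)=-s'\log\E\|f_{Y|V}(\cdot|V)\|_s$, where the expectation is over $V$. Set
\[
\widetilde N_s(Y_j)=\frac{N_s(Y_j|V)}{N_s(V-Y_j)} .
\]
At order one, with finite entropies, the chain rule gives $\widetilde N_1(Y_j)=N_1(Y_j)/N_1(V)$. The denominator does not depend on $j$, so the order-one form of the next inequality is again the theorem of \cite{CHW}, after optimizing $\mu$.

\begin{theorem}\label{thm:cond}
Let $X$ have a density on $\mathbb R^n$, let $p,q,r\in(1,2]$ and $\lambda,\mu\in(0,1)$ satisfy \eqref{eq:orders}, and let $\lambda\I\prec\A\prec\I$. Then
\begin{align}
\widetilde N_q(Y_1)\ge\left(\frac{|\I-\A|^{1/n}\widetilde N_p(Y_0)}{1-\mu}\right)^{1-\mu}\left(\frac{|\A|^{1/n}\widetilde N_r(Y_2)}{\mu}\right)^{\mu}.\label{eq:cond}
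\end{align}
If also $\A\prec\mu\I$, equality holds for $X\sim\mathcal N(0,\Sigma^{1/2}K\Sigma^{1/2})$, where $K=(1-\mu)\A(\mu\I-\A)^{-1}$.
\end{theorem}

\begin{proof}
Again take $\Sigma=\I$. The covariances $T_j$ of $V-Y_j$ are $T_2$ and
\[
T_1=\A(\I-\A)(\A-\lambda\I)^{-1},\qquad T_0=(1-\lambda)\A(\A-\lambda\I)^{-1}.
\]
They satisfy
\begin{align}
(1-\lambda)T_1T_0^{-1}=\I-\A,\qquad \lambda T_1T_2^{-1}=\A,\label{eq:T}
\end{align}
and hence $T_1^{-1}-T_0^{-1}=\lambda P$, where $P=T_2^{-1}-T_0^{-1}\succ0$.

We use the classical rescaling that turns a Brownian bridge into a Brownian motion: let $U_j=T_j^{-1}(V-Y_j)$. These vectors are jointly Gaussian and independent of $X$, and $\Cov(U_j,U_0)=T_0^{-1}$. Therefore $U_1-U_0\sim\mathcal N(0,\lambda P)$ and $U_2-U_0\sim\mathcal N(0,P)$ are independent of $(U_0,X)$, and so of $(U_0,V)$. If $g_j$ is the conditional density of $U_j$ given $V$, it follows that $g_1=g_0*\gamma_{\lambda P}$ and $g_2=g_0*\gamma_P$. Apply \eqref{eq:norm} for each value of $V$, with $P$ in place of $\Sigma$, and then H\"older's inequality:
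\[
C_q\,\E\|g_1\|_q\le\big(C_p\,\E\|g_0\|_p\big)^{1-\lambda}\big(C_r\,\E\|g_2\|_r\big)^{\lambda}.
\]
By the conditional form of \eqref{eq:dictionary}, this says
\[
N_q(U_1|V)\ge\left(\frac{(1-\lambda)N_p(U_0|V)}{1-\mu}\right)^{1-\mu}\left(\frac{\lambda N_r(U_2|V)}{\mu}\right)^{\mu}.
\]
Since $N_s(U_j|V)=|T_j|^{-1/n}\widetilde N_s(Y_j)$, taking determinants in \eqref{eq:T} gives \eqref{eq:cond}. For Gaussian $X$ we have $\widetilde N_s(Y_j)=|\Cov(Y_j)|^{1/n}/|\Cov(V)|^{1/n}$ at every order, so the equality statement follows from \eqref{eq:K}.
\end{proof}

Finally, we explain why our statements use $Z_\A$ rather than $\A^{1/2}Z$. For $0\prec\A\prec\I$, the commutation hypothesis of \cite{CHW} is necessary for \eqref{eq:CHW} to hold for all Gaussian $X$. To see this, put $B=\A^{1/2}\Sigma\A^{1/2}$ and take $X\sim\mathcal N(0,tL)$ with $L\succ0$. The two sides of \eqref{eq:CHW} agree at $t=0$, and comparing derivatives there gives
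\[
\tfrac1n|B|^{1/n}\,\Tr\big((B^{-1}-\Sigma^{-1})L\big)\ge|\I-\A|^{1/n}|L|^{1/n}.
\]
Letting $L$ grow along any one direction shows that $B^{-1}-\Sigma^{-1}\succ0$. Put $W=\Sigma^{-1/2}\A^{1/2}\Sigma^{1/2}$, so that $WW^T=\Sigma^{-1/2}B\Sigma^{-1/2}\prec\I$. The choice $L=(B^{-1}-\Sigma^{-1})^{-1}$ gives $|\I-WW^T|\ge|\I-\A|$, that is,
\[
\sum_{j\ge1}\frac1j\Tr\big((WW^T)^j\big)\le\sum_{j\ge1}\frac1j\Tr(\A^j).
\]
Weyl's inequality \cite{Weyl} states that, for any positive exponent, the power sum of the singular values of a matrix is at least that of the moduli of its eigenvalues. As $W$ is similar to $\A^{1/2}$, each term on the left is at least the corresponding term on the right, so the terms are equal. For $j=1$ this reads $\Tr(WW^T)=\Tr(W^2)$, or $\|W-W^T\|=0$. Symmetry of $W$ means $\A^{1/2}\Sigma=\Sigma\A^{1/2}$, and hence $\A$ commutes with $\Sigma$.

\end{document}
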